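\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}[2]{d_{\ell^1}(#1,#2)}
\newcommand{\sdp}[1]{\|#1\|_{\diamond}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Point-to-Subspace Query in $\ell^1$ for All Queries at Once:\\ Subexponential Projections and Semidefinite Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
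Given $n$ linear subspaces of dimension $r$ in $\R^D$, a random Cauchy projection identifies the one nearest to a query in $\ell^1$ distance, in a dimension independent of $D$. The query, however, must be chosen independently of the projection. We determine how many linear measurements, designed from the database, are needed to be correct on \emph{every} query whose two smallest distances differ by a factor of at least $\eta$. For $\eta<3$ the answer is $\Omega(D)$. For every fixed $\eta>3$ it is $\exp(\tilde\Theta(\sqrt r))$ per subspace, however large $D$ is. Using one fixed matrix costs a further factor of at most $n$.

The main result is the upper bound. For every $r$-dimensional subspace of $\ell^1$ we construct a linear map into a normed space of dimension $\exp(O_\eps(\sqrt r\log r))$ that expands no vector of the ambient space and preserves norms on the subspace up to $1-\eps$. The classical net argument gives $\exp(O_\eps(r))$. The same map solves $\ell^1$ regression within a factor $3+O(\eps)$ for all right-hand sides. The target norm is computed by a semidefinite program of subexponential size, whereas any linear program with the same two properties must have size $\exp(\Omega(r))$.
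\end{abstract}

\noindent\textbf{Key words.} $\ell^1$ point-to-subspace distance, nearest subspace search, instance optimality, norming subspaces, semidefinite programming

\smallskip
\noindent\textbf{AMS subject classifications.} 68W25, 46B07, 41A65, 90C22, 68Q17

\section{Introduction}

The images of an object under varying illumination lie close to a low-dimensional linear subspace \cite{BJ}, and the $\ell^1$ distance to that subspace tolerates occlusions and shadows \cite{WYGSM}. Recognition then amounts to finding which of the subspaces $\mc S_1,\dots,\mc S_n\subset\R^D$, each of dimension $r$, is nearest in $\ell^1$ to a query $\mb q$. For $\eta>1$, call $\mb q$ \emph{$\eta$-separated, with nearest index $i$}, if
\[
\done{\mb q}{\mc S_j}\ge\eta\,\done{\mb q}{\mc S_i}\quad\text{and}\quad \done{\mb q}{\mc S_j}>0\qquad\text{for all } j\ne i .
\]
Sun, Zhang and Wright \cite{SZW} showed that the ambient dimension can be removed from this task. They project with a random Cauchy matrix having $O((r\log n)^{1/\alpha})$ rows, for any fixed $0<\alpha<1-1/\eta$ and $n>r$, and solve the small $\ell^1$ regressions. For each fixed $\eta$-separated query, this finds the nearest index with constant probability.

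A recognition system projects its database once and then serves many queries. As \cite{SZW} points out, the failures on different queries are then dependent, and the implementation there resorts to a stored pool of projections. The guarantee says nothing about a query that depends on the stored matrices, or on earlier answers. Such dependence is known to defeat other linear sketches \cite{HW}. On the other hand, the database is available at training time, and the projection could be tailored to it.

\begin{problem}\label{prob:main}
Given $\mc S_1,\dots,\mc S_n$, design few linear measurements from which the nearest index of every $\eta$-separated query can be determined.
\end{problem}

In $\ell^2$ this is easy: the orthogonal projection onto $\mc S_i+\mc S_j$ decides between two subspaces exactly, with at most $2r$ measurements. In $\ell^1$ three questions arise.

First, \emph{for which gaps $\eta$ can the number of measurements be independent of $D$?} Sampling pixels does not work, since all the errors may sit on the sampled pixels.

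Second, \emph{how does this number grow with $r$?} One can measure the query against the sign patterns of a net of $\mc S_i+\mc S_j$. This takes $\exp(O(r))$ measurements, and we know of no better general bound in the literature.

Third, \emph{which optimization problem should be solved after projecting?} It is not clear that $\ell^1$ regression, or any linear program, is the right choice.

\paragraph{This paper.}
We answer the three questions, up to a logarithmic factor in an exponent.
\begin{itemize}
\item There is a threshold at $\eta=3$. Below it, $\Omega(D)$ measurements are needed, even for two lines. Above it, $D$ plays no role.
\item For every fixed $\eta>3$, the cost of eliminating one candidate subspace is at most $\exp(O(\sqrt r\log r))$ measurements, and in the worst case at least $\exp(\Omega(\sqrt r))$.
\item The upper bound is attained by a norm given by a semidefinite program. A norm given by a linear program needs size $\exp(\Omega(r))$ to provide the same embedding guarantee.
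\end{itemize}
The upper bound rests on a structural fact about \emph{all} finite-dimensional subspaces of $\ell^1$, Theorem~\ref{thm:main}, which is our main contribution.

\paragraph{Relationship to existing work.}
The analysis in \cite{SZW}, like that of Indyk \cite{Indyk} for points, is one-sided: the projection must not shrink any vector in certain subspaces, and must not expand \emph{one} residual vector. Later oblivious embeddings \cite{LWY,MOW} and database-dependent sampling schemes \cite{CD,PPP} also fix the query before the randomness is drawn. Talagrand \cite{Talagrand} embeds any $r$-dimensional subspace of $L_1$ almost isometrically into $\ell^1$ of dimension $O(r\log r)$, but that map can greatly expand vectors outside the subspace. Problem~\ref{prob:main} requires control of all residuals at once.

Guarantees for all inputs are called \emph{instance optimality} in compressed sensing \cite{CDD}, where the model is a union of coordinate subspaces. For general models, Bourrier et al.\ \cite{BDPPG} characterize instance optimality by a null space property. For a subspace of a Banach space, DeVore, Petrova and Wojtaszczyk \cite{DPW} show that the optimal error is governed by the angle between the subspace and the kernel of the measurements, and they discuss how to choose the measurements. We use this standard reduction, and determine how many measurements are needed in $\ell^1$. For maps from $L_1$ to $L_1$, related questions belong to the study of the uniform approximation property; see \cite{PR} for upper bounds and \cite{FJS} for lower bounds.

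The factor $3$, and the minimum-distance rule that achieves it, come from density estimation \cite{Yatracos,DL}, where $3$ is optimal for proper estimators \cite{BKM}. The same number is a barrier for deterministic $\ell^\infty$ nearest neighbor algorithms that read few coordinates \cite{WZ}.

Our construction borrows from quantum algorithms, although it is entirely classical. Kothari and O'Donnell \cite{KO} estimate a mean quadratically faster than by sampling, using a Grover iteration with phases $2\arctan y$. We use their iteration, with the reflection replaced by a random phase. Averaging over that phase, in the manner of Aleksandrov's spectral averaging \cite{Simon}, gives an exact formula that needs no bound on the variance. That quantum protocols yield low-rank and semidefinite factorizations is well known \cite{BdW,FMPTW}. The new step is to apply this to an arbitrary subspace of $\ell^1$, however unevenly its vectors are spread over the coordinates.

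The two lower bounds in $r$ reflect the gap Hamming problem, whose communication complexity is $\Omega(\sqrt r)$ for quantum protocols \cite{Razborov} and $\Omega(r)$ for classical ones \cite{CR}. We claim no novelty for these exponents, and give short direct proofs of the forms we need. The proof for linear programs uses Yannakakis's factorization \cite{Yannakakis} and an information bound close in spirit to \cite{HLPS}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\done{\mb q}{\mc K}=\inf_{\mb v\in\mc K}\|\mb q-\mb v\|_1$. The unit circle in $\mathbb C$ is $\TT$, the imaginary unit is $\ii$, and $\preceq$ is the semidefinite order on Hermitian matrices. Logarithms are natural. Measurements and optimization problems are treated in exact real arithmetic.

\section{The Algorithm and Main Results}\label{sec:results}

For $r\ge1$ and $\eps\in(0,1)$, put
\begin{equation}\label{eq:params}
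T=\Big\lceil \frac{16\sqrt r}{\eps}\log\frac6\eps\Big\rceil,
\qquad
\Delta(r,\eps)=(6r)^{4T}=\exp\big(O_\eps(\sqrt r\,\log 2r)\big).
\end{equation}
The algorithm is a knockout tournament. It may stop at a list of $k$ candidates, to be scanned in $\R^D$ as in \cite{SZW}, or continue to $k=1$.

\begin{center}
\begin{tabular}{p{0.92\linewidth}}
\hline
\textbf{Input}: subspaces $\mc S_1,\dots,\mc S_n$, a gap $\eta>3$, a list size $k<n$, a query $\mb q$.\\
\textbf{Output}: $k$ indices, including the nearest one if $\mb q$ is $\eta$-separated.\\
\hline\hline
\textbf{Preprocessing}: Set $\eps=\frac{\eta-3}{2(\eta-1)}$. For each pair $i<j$, build the map $\mb P_{ij}$ of Theorem~\ref{thm:main} for $\mc S_i+\mc S_j$, and store $\mb P_{ij}\mc S_i$ and $\mb P_{ij}\mc S_j$.\\[4pt]
\textbf{Elimination}: While more than $k$ indices remain, take two of them, $i<j$. Compute $\mb P_{ij}\mb q$ and its $\sdp{\cdot}$-distances to $\mb P_{ij}\mc S_i$ and $\mb P_{ij}\mc S_j$. Discard the index with the larger distance, breaking ties arbitrarily.\\
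\hline
\end{tabular}
\end{center}

The map and the norm are supplied by our main theorem.

\begin{theorem}\label{thm:main}
Let $\mc E\subset\R^D$ be any subspace of dimension $r$, and let $\eps\in(0,1)$. There are an integer $L$ with $L^2\le\Delta(r,\eps)$, a linear map $\mb P$ from $\R^D$ to the $L^2$-dimensional real space of $L\times L$ Hermitian matrices, and a norm $\sdp{\cdot}$ on that space, such that
\begin{itemize}
\item[(i)] $\sdp{\mb P\mb q}\le\|\mb q\|_1$ for every $\mb q\in\R^D$;
\item[(ii)] $\sdp{\mb P\mb v}\ge(1-\eps)\|\mb v\|_1$ for every $\mb v\in\mc E$.
\end{itemize}
The norm depends only on $r$ and $\eps$. It is the value of a semidefinite program with two $L\times L$ matrix inequalities.
\end{theorem}

By duality, every $r$-dimensional subspace of $\ell^1$ is $(1-\eps)$-normed by a subspace of $\ell^\infty$ of dimension at most $\Delta(r,\eps)$. In matrix terms, for every real matrix $\mb M$ of rank $r$ there is a matrix $\mb F$ with entries in $[-1,1]$ and rank at most $\Delta(r,\eps)$ such that $\sum F_{ab}M_{ab}\ge(1-\eps)\sum|M_{ab}|$.

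A first consequence is a sketch for $\ell^1$ regression, with or without constraints, that is valid for all right-hand sides.

\begin{corollary}\label{cor:regression}
In the setting of Theorem~\ref{thm:main}, let $\mc K\subset\mc E$ be nonempty and closed. For every $\mb q\in\R^D$, any minimizer $\hat{\mb v}$ of $\sdp{\mb P\mb q-\mb P\mb v}$ over $\mb v\in\mc K$ satisfies
\[
\|\mb q-\hat{\mb v}\|_1\le\Big(1+\frac2{1-\eps}\Big)\done{\mb q}{\mc K}.
\]
\end{corollary}

To state the results on Problem~\ref{prob:main}, we fix a generous model. A \emph{$(d,k)$-scheme} for a database is a deterministic procedure that, given any $\mb q\in\R^D$, evaluates at most $d$ real linear functionals at $\mb q$ and outputs at most $k$ indices. It has no other access to $\mb q$. Each functional may depend on the database and on the earlier values, and computation is unrestricted. The scheme is \emph{correct at gap $\eta$} if its output contains the nearest index of every $\eta$-separated query.

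\begin{theorem}\label{thm:query}
Let $\eta>3$, $\eps=\frac{\eta-3}{2(\eta-1)}$ and $1\le k<n$. For any $n$ subspaces of dimension $r$ in any $\R^D$, the algorithm above is a $(d,k)$-scheme that is correct at gap $\eta$, with
\[
d\le(n-k)\,\Delta(2r,\eps)=(n-k)\exp\big(O_\eta(\sqrt r\,\log 2r)\big).
\]
It solves $2(n-k)$ semidefinite programs of size polynomial in $\Delta(2r,\eps)$. All its measurements are rows of one fixed matrix with at most $\binom n2\Delta(2r,\eps)$ rows.
\end{theorem}

The threshold $3$, the factor $n-k$ and the exponent $\sqrt r$ are all necessary.

\begin{theorem}\label{thm:lower}
Let $1\le k<n$.
\begin{itemize}
\item[(a)] Let $1<\eta<3$ and $D\ge r+k+1$. There are $n$ subspaces of dimension $r$ in $\R^D$ for which every $(d,k)$-scheme correct at gap $\eta$ has
\[
d+1>\frac{3-\eta}{2}\Big\lfloor\frac{D-r}{k+1}\Big\rfloor .
\]
\item[(b)] Let $\eta>1$, $r\ge23(\eta+1)^2$ and $D\ge 2n4^r$. There are $n$ subspaces of dimension $r$ in $\R^D$ for which every $(d,k)$-scheme correct at gap $\eta$ has
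\[
d\ge(n-k)\exp\Big(\frac{\sqrt r}{3(\eta+1)}\Big).
\]
\item[(c)] For $\eta,r,D$ as in (b), there is an $r$-dimensional subspace $\mc S\subset\R^D$ with the following property. Every deterministic procedure that, for all $\mb q$, computes from $d$ adaptive linear measurements a vector $\hat{\mb v}$ with $\|\mb q-\hat{\mb v}\|_1\le\eta\,\done{\mb q}{\mc S}$ has $d\ge\exp\big(\sqrt r/(3(\eta+1))\big)$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:lower} also applies to pools of projections. Suppose that every $\eta$-separated query is answered correctly by at least a fraction $\gamma>1/n$ of the pool. Listing the indices that receive this share of the votes gives a scheme with $k=\lfloor1/\gamma\rfloor$. So the total number of rows in the pool obeys the bounds in (a) and (b), even if the pool is trained on the database.

Our last result explains the use of semidefinite programming. A seminorm $\nu$ on $\R^D$ has an \emph{LP description of size $K$} if $\nu(\mb q)=\sup_{\mb f\in\mc C}\ip{\mb f}{\mb q}$, where $\mc C$ is a linear image of a polyhedron defined by $K$ inequalities and any number of equations. If $\mb P$ has $d$ rows, then $\|\mb P\mb q\|_1$ and $\|\mb P\mb q\|_\infty$ have LP descriptions of size $2d$.

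\begin{theorem}\label{thm:lp}
For every $r$ there is an $r$-dimensional subspace $\mc S\subset\R^{2^r}$ with the following property. Let $\kappa>0$, and let $\nu$ have an LP description of size $K$. If $\nu(\mb q)\le\|\mb q\|_1$ for all $\mb q$ and $\nu(\mb v)\ge\kappa\|\mb v\|_1$ for all $\mb v\in\mc S$, then
\[
2K+2\ge\exp(\kappa^2r/30).
\]
\end{theorem}

For fixed $\kappa<1$ this is sharp up to the constant in the exponent. Indeed, take $\nu(\mb q)=\max_{\mb w}|\ip{\sign\mb w}{\mb q}|$, with $\mb w$ in an $\eps$-net of the unit sphere of the subspace. This gives $\kappa=1-\eps$ and $K\le2(3/\eps)^r$. In particular, the target space in Theorem~\ref{thm:main} cannot be taken to be $\ell^1$.

\section{A Sketch of the Analysis}\label{sec:sketch}

This section gives the construction and the key lemmas. Complete proofs are in the appendices.

To prove Theorem~\ref{thm:main} we need a low-dimensional space of functions on $[D]$ that contains, for each $\mb v\in\mc E$, a good approximation to $\sign\mb v$. The approximation only has to be accurate on average, with weights $|v_a|$. It must, however, be bounded by $1$ at \emph{every} coordinate, because an adversary can put the residual anywhere.

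\subsection{Coordinates as means}

We first write each coordinate of $\mb v$ as a weighted mean of a short list of numbers. The list depends only on the coordinate, and the weights depend only on $\mb v$.

\begin{lemma}\label{lem:means}
Let $\mc E\subset\R^D$ have dimension $r$, and let $N=32r^2$. There are a probability vector $\mu\in\R^D$ and points $\mb y_1,\dots,\mb y_D\in\R^N$ such that
\begin{itemize}
\item[(a)] $\sum_a\mu_a\,y_{aj}^2\le1$ for every $j\in[N]$;
\item[(b)] for every $\mb v\in\mc E$ with $\|\mb v\|_1=1/(4\sqrt r)$, there is a probability vector $\mb p\in\R^N$ with $v_a=\mu_a\sum_jp_j\,y_{aj}$ for all $a\in[D]$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:means}. We are thus asking for the sign of a mean that has size about $r^{-1/2}$ on average, while the second moment is at most $1$ on average. Sampling from $\mb p$ would take about $r$ samples, leading to functions of $r$ of the variables $y_{aj}$ at a time. Quantum mean estimation suggests that about $\sqrt r$ variables at a time should be enough.

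\subsection{No expansion for any vector}\label{sec:construction}

For $\mb y\in\R^N$ define $\mb c(\mb y)\in\TT^N$ by
\[
c(\mb y)_j=\frac{y_j+\ii}{y_j-\ii}.
\]
For $\mb z\in\TT^N$, let $\phi(\mb z)=(\mb z^\gamma)_\gamma\in\mathbb C^L$ list the monomials $z_1^{\gamma_1}\cdots z_N^{\gamma_N}$ with nonnegative exponents and total degree less than $T$. Then $L\le(N+1)^T\le(6r)^{2T}$. With the points of Lemma~\ref{lem:means}, set
\begin{equation}\label{eq:P}
\mb P\mb q=\sum_{a=1}^Dq_a\,\phi(\mb z_a)\phi(\mb z_a)^*,\qquad \mb z_a=\mb c(\mb y_a).
\end{equation}
Call a Hermitian matrix $\mb Y$ \emph{Toeplitz} if $Y_{\gamma\gamma'}$ depends only on $\gamma-\gamma'$. Each $\phi(\mb z)\phi(\mb z)^*$ is Toeplitz with unit diagonal. Define
\begin{equation}\label{eq:norm}
\sdp{\mb X}=\min\big\{\,Y_{00}\;:\;\mb Y\text{ is Toeplitz},\ -\mb Y\preceq\mb X\preceq\mb Y\,\big\}.
\end{equation}
This is a moment relaxation of the total variation norm, of the kind used in super-resolution \cite{CGHL}. Property (i) is now immediate: $\mb Y=\sum_a|q_a|\phi(\mb z_a)\phi(\mb z_a)^*$ is feasible for $\mb X=\mb P\mb q$, and $Y_{00}=\|\mb q\|_1$.

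\subsection{Bounded contraction on the subspace}

For property (ii) we need a dual certificate for \eqref{eq:norm}. It is an approximation to the sign of a mean, whose boundedness is certified by sums of squares.

\begin{lemma}[Sign of a mean]\label{lem:sign}
Let $\mb p\in\R^N$ be a probability vector, let $T\ge1$ and $\tau\in(0,1)$, and put $\rho=\frac{1-\tau}{1+\tau}$. There are $L\times L$ matrices $\mb Q_+,\mb Q_-\succeq0$ such that
\begin{itemize}
\item[(a)] $\phi(\mb z)^*(\mb Q_++\mb Q_-)\phi(\mb z)=1-\rho^{2T}$ for all $\mb z\in\TT^N$;
\item[(b)] the function $F(\mb z)=\phi(\mb z)^*(\mb Q_+-\mb Q_-)\phi(\mb z)$ satisfies, for every $\mb y\in\R^N$ and with $m=\sum_jp_jy_j$,
\[
m\,F(\mb c(\mb y))\ge(1-3\rho^T)\,|m|-2\tau\Big(1+\sum_jp_jy_j^2\Big).
\]
\end{itemize}
\end{lemma}

The proof, in Appendix~\ref{app:sign}, produces a Cauchy density centered near $m$, with scale at most $\tau(1+\sum_jp_jy_j^2)$, as the squared norm of a geometric series. Truncating the series gives the polynomials.

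It is essential that the loss in (b) is \emph{linear} in the second moment and holds for all $\mb y$. A vector of $\mc E$ may have most of its mass on a few coordinates where the second moment is very large. Linearity lets us simply average (b) against $\mu$. The total loss is at most $4\tau$, so $\tau$ of order $\eps/\sqrt r$ suffices. Appendix~\ref{app:main} carries this out.

\subsection{The obstructions}\label{sec:obstructions}

Say that a matrix $\mb P$ \emph{$\kappa$-norms} a subspace $\mc S$ if $\|\mb v-\mb h\|_1\ge\kappa\|\mb v\|_1$ for all $\mb v\in\mc S$ and $\mb h\in\ker\mb P$.

The hard database for Theorem~\ref{thm:lower}(b) is built from Walsh functions. Let $b=2r+\lceil\log_2n\rceil$, so that $2^b<2n4^r$. Choose $r$-dimensional subspaces $W_1,\dots,W_n$ of $\mathbb F_2^b$ with pairwise trivial intersections. This can be done one basis vector at a time, since each new vector has to avoid at most $n$ subspaces, each of size at most $2^{2r-1}$. Fix a basis $w_{i1},\dots,w_{ir}$ of $W_i$. Index coordinates by $a\in\mathbb F_2^b$, and put
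\begin{equation}\label{eq:walsh}
\chi_i(a)=\big((-1)^{w_{il}\cdot a}\big)_{l\in[r]},\qquad
\mc S_i=\big\{\,a\mapsto\ip{\mb x}{\chi_i(a)}\;:\;\mb x\in\R^r\big\}.
\end{equation}
For this database, a scheme whose measurements all return zero can discard $\mc S_i$ only if those measurements $\frac1{\eta+1}$-norm $\mc S_i$. The next lemma, proved in Appendix~\ref{app:rows}, bounds the cost of doing so.

\begin{lemma}\label{lem:rows}
Let $\kappa>0$ satisfy $\kappa^2r\ge23$, and let $I\subset[n]$. If a matrix with $d$ rows $\kappa$-norms the subspace $\mc S_i$ of \eqref{eq:walsh} for every $i\in I$, then $d\ge|I|\exp(\kappa\sqrt r/3)$.
\end{lemma}

The barrier at $\eta=3$ has a simpler cause. By Carath\'eodory's theorem, any $d$ measurements confuse a flat probability vector with some probability vector supported on $d+1$ coordinates. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

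Finally, a small linear program would give a random label with few values, conditioned on which two independent Gaussian vectors stay independent, and which predicts their inner product. An entropy computation rules this out. This proves Theorem~\ref{thm:lp}; see Appendix~\ref{app:lp}.

\section{Remarks on Cost and Open Questions}

The constants in \eqref{eq:params} are far too large for current image sizes, and we report no experiments. For practice, the results say that randomization against a fixed query, as in \cite{SZW}, cannot be dropped cheaply. Correctness on all queries costs a constant fraction of $D$ when $\eta<3$, and superpolynomially many measurements in $r$ for every fixed $\eta$.

The decoder is stable. Taking $\mb Y=\|\mb X\|_{\mathrm{op}}\mb I$ in \eqref{eq:norm} shows that $\sdp{\mb X}\le\|\mb X\|_{\mathrm{op}}$. By the proof of Corollary~\ref{cor:regression}, a Hermitian error $\mb\Xi$ in $\mb P\mb q$ therefore adds at most $2\|\mb\Xi\|_{\mathrm{op}}/(1-\eps)$ to the bound there.

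Several questions remain open. Our bounds differ by a factor $\log r$ in the exponent, and they do not determine the dependence on $\eta$, including the case $\eta=3$. For one fixed matrix, the dependence on $n$ lies between linear and quadratic. Theorem~\ref{thm:lower}(b) uses an ambient dimension exponential in $r$, and smaller $D$ may allow better bounds.

\appendix

\section{Preliminaries}\label{app:prelim}

We use the following form of Lewis's change of density.

\begin{theorem}[Lewis \cite{Lewis}]\label{thm:lewis}
Let $\mc E\subset\R^D$ have dimension $r$. There are a probability vector $\mu\in\R^D$ and vectors $\mb u_1,\dots,\mb u_D\in\R^r$ with
\[
\|\mb u_a\|_2=\sqrt r,\qquad \sum_a\mu_a\mb u_a\mb u_a^\top=\mb I,\qquad
\mc E=\big\{(\mu_a\ip{\mb x}{\mb u_a})_{a\in[D]}:\mb x\in\R^r\big\}.
\]
\end{theorem}

Coordinates on which $\mc E$ vanishes receive $\mu_a=0$ and an arbitrary $\mb u_a$ of length $\sqrt r$.

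Let $\mb b_1,\dots,\mb b_M$ be i.i.d.\ bounded random vectors in $\R^r$, let $\sigma_j$ be independent uniform signs, and let $\mc B\subset\R^r$ be bounded. Symmetrization and the contraction principle \cite[Chapter 11]{BLM} give
\begin{equation}\label{eq:symm}
\E\sup_{\mb x\in\mc B}\Big(\frac1M\sum_j|\ip{\mb x}{\mb b_j}|-\E|\ip{\mb x}{\mb b_1}|\Big)
\le\frac2M\,\E\sup_{\mb x\in\mc B}\Big\langle\mb x,\sum_j\sigma_j\mb b_j\Big\rangle .
\end{equation}

If $X$ is a sum of $r$ independent uniform signs, then $\E X^2=r$ and $\E X^4\le3r^2$. By H\"older's inequality,
\begin{equation}\label{eq:khintchine}
\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge\sqrt{r/3}.
\end{equation}

The Cauchy law with location $\beta$ and scale $\alpha>0$ has density $\frac1\pi\frac{\alpha}{(t-\beta)^2+\alpha^2}$, and under it the mean of $\sign t$ is $\frac2\pi\arctan(\beta/\alpha)$. If $t$ is standard Cauchy ($\beta=0$, $\alpha=1$), then $(t-\ii)/(t+\ii)$ is uniform on $\TT$.

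\section{Proof of Lemma~\ref{lem:means}}\label{app:means}

Take $\mu$ and $\mb u_a$ from Theorem~\ref{thm:lewis}. Write $\|\mb x\|_{\mc E}=\sum_a\mu_a|\ip{\mb x}{\mb u_a}|$ for the $\ell^1$ norm of the vector of $\mc E$ that corresponds to $\mb x$. Since
\[
\|\mb x\|_2^2=\sum_a\mu_a\ip{\mb x}{\mb u_a}^2\le\sqrt r\,\|\mb x\|_2\,\|\mb x\|_{\mc E},
\]
we have $\|\mb x\|_2\le\sqrt r\,\|\mb x\|_{\mc E}$.

Let $M=16r^2$. Draw $\mb b_1,\dots,\mb b_M$ independently, choosing $\mb u_a$ with probability $\mu_a$. Put
\[
\mb\Sigma=\frac1M\sum_j\mb b_j\mb b_j^\top,\qquad
Z=\sup_{\|\mb x\|_{\mc E}\le1}\Big(\frac1M\sum_j|\ip{\mb x}{\mb b_j}|-\|\mb x\|_{\mc E}\Big)\ge0 .
\]
Then $\E\|\mb\Sigma-\mb I\|_F^2\le\E\|\mb b_1\|_2^4/M=1/16$. By \eqref{eq:symm},
\[
\E Z\le\frac2M\sqrt r\;\E\Big\|\sum_j\sigma_j\mb b_j\Big\|_2\le\frac2M\sqrt r\sqrt{Mr}=\frac12 .
\]
By Markov's inequality, with probability at least $1/4$ both $\|\mb\Sigma-\mb I\|_F\le1/2$ and $Z\le1$ hold. Fix such a sample. Then $\|\mb\Sigma^{-1}\|_{\mathrm{op}}\le2$, and $\frac1M\sum_j|\ip{\mb x}{\mb b_j}|\le2\|\mb x\|_{\mc E}$ for all $\mb x$.

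For $j\in[M]$ let $\mb w_j=\mb\Sigma^{-1}\mb b_j/(2\sqrt r)$ and $\mb w_{M+j}=-\mb w_j$. These $N=2M$ vectors have Euclidean norm at most $1$. Define $y_{aj}=\ip{\mb w_j}{\mb u_a}$. Then $\sum_a\mu_ay_{aj}^2=\|\mb w_j\|_2^2\le1$, which is (a).

For (b), let $\mb x$ correspond to $\mb v$. We have
\[
\mb x=\mb\Sigma^{-1}\mb\Sigma\mb x=\sum_{j=1}^M\frac{2\sqrt r\,\ip{\mb x}{\mb b_j}}{M}\,\mb w_j .
\]
The absolute values of the coefficients sum to at most $4\sqrt r\|\mb x\|_{\mc E}=1$. So $\mb x$ lies in the convex hull of the symmetric set $\{\mb w_1,\dots,\mb w_N\}$. Writing $\mb x=\sum_jp_j\mb w_j$ for a probability vector $\mb p$ gives $v_a=\mu_a\ip{\mb x}{\mb u_a}=\mu_a\sum_jp_jy_{aj}$. \qed

\section{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

Let $\psi=(\sqrt{p_j})_j$, a unit vector. Let $t$ be standard Cauchy and $\omega=(t-\ii)/(t+\ii)$. All expectations in this proof are over $t$. For $\mb z\in\TT^N$ put
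\[
\mb Z=\operatorname{diag}(\mb z),\qquad
\mb U=\big(\mb I-(1-\omega)\psi\psi^\top\big)\mb Z .
\]
The first factor of $\mb U$ multiplies $\psi$ by $\omega$ and fixes $\psi^\perp$, so $\mb U$ is unitary. Define
\[
\xi_T=\sqrt{1-\rho^2}\sum_{l=0}^{T-1}\rho^l\mb U^l\psi,\qquad
\xi_\infty=\sqrt{1-\rho^2}\,(\mb I-\rho\mb U)^{-1}\psi .
\]
The entries of $\xi_T$ are polynomials in $\mb z$ of degree less than $T$. Hence $\xi_T=\mb C_\omega\phi(\mb z)$ for an $N\times L$ matrix $\mb C_\omega$ whose entries are polynomials in $\omega$ and do not depend on $\mb z$. Set
\[
\mb Q_\pm=\E\big[\mb 1_{\{\pm t>0\}}\,\mb C_\omega^*\mb C_\omega\big]\succeq0 .
\]
Then
\[
\phi(\mb z)^*(\mb Q_++\mb Q_-)\phi(\mb z)=\E\|\xi_T\|_2^2,\qquad
F(\mb z)=\E\big[\sign(t)\,\|\xi_T\|_2^2\big].
\]

\paragraph{Establishing (a).}
We have $\psi^\top\mb U=\omega\,\psi^\top\mb Z$. So for $l\ge1$, the number $\psi^\top\mb U^l\psi$ is a polynomial in $\omega$ without constant term. Its mean is zero because $\omega$ is uniform on $\TT$. The same holds for its conjugate $\psi^\top\mb U^{-l}\psi$. Therefore
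\[
\E\|\xi_T\|_2^2=(1-\rho^2)\sum_{l,l'=0}^{T-1}\rho^{l+l'}\,\E\big[\psi^\top\mb U^{l-l'}\psi\big]
=(1-\rho^2)\sum_{l=0}^{T-1}\rho^{2l}=1-\rho^{2T}.
\]

\paragraph{The full series is a Cauchy density.}
Let
\[
H=\alpha+\ii\beta=\sum_jp_j\frac{1+\rho z_j}{1-\rho z_j},\qquad\text{so that}\qquad
\alpha=\sum_jp_j\frac{1-\rho^2}{|1-\rho z_j|^2}>0 .
\]
The vector $\zeta=(\mb I-\rho\mb Z)^{-1}\psi$ satisfies $(1-\rho^2)\|\zeta\|_2^2=\alpha$ and $\rho\,\psi^\top\mb Z\zeta=(H-1)/2$. Using $1-\omega=2\ii/(t+\ii)$, we get
\[
(\mb I-\rho\mb U)\zeta=\psi+(1-\omega)\frac{H-1}2\,\psi=\frac{t+\ii H}{t+\ii}\,\psi .
\]
Hence $\xi_\infty=\sqrt{1-\rho^2}\,\frac{t+\ii}{t+\ii H}\,\zeta$. Since $t+\ii H=(t-\beta)+\ii\alpha$, this gives
\[
\|\xi_\infty\|_2^2\cdot\frac1{\pi(1+t^2)}=\frac1\pi\,\frac{\alpha}{(t-\beta)^2+\alpha^2}.
\]
Consequently
\[
\E\|\xi_\infty\|_2^2=1,\qquad
G:=\E\big[\sign(t)\|\xi_\infty\|_2^2\big]=\frac2\pi\arctan\frac\beta\alpha .
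\]

\paragraph{Truncation.}
We have $\xi_T=(\mb I-\rho^T\mb U^T)\xi_\infty$, where $\mb U^T$, the $T$-th power of $\mb U$, is unitary. So $\|\xi_T\|_2$ lies between $(1-\rho^T)\|\xi_\infty\|_2$ and $(1+\rho^T)\|\xi_\infty\|_2$. It follows that $\big|\|\xi_T\|_2^2-\|\xi_\infty\|_2^2\big|\le3\rho^T\|\xi_\infty\|_2^2$. Taking expectations,
\begin{equation}\label{eq:trunc}
|F(\mb z)-G|\le3\rho^T .
\end{equation}

\paragraph{Establishing (b).}
Now let $\mb z=\mb c(\mb y)$ and $V=1+\sum_jp_jy_j^2$. Since $\tau=\frac{1-\rho}{1+\rho}$,
\[
\frac{1+\rho z_j}{1-\rho z_j}=\frac{\tau+\ii y_j}{1+\ii\tau y_j}
=\frac{\tau(1+y_j^2)}{1+\tau^2y_j^2}+\ii\Big(y_j-\tau(1+y_j^2)\,\frac{\tau y_j}{1+\tau^2y_j^2}\Big).
\]
As $|\tau y_j|/(1+\tau^2y_j^2)\le1/2$, we obtain $\alpha\le\tau V$ and $|\beta-m|\le\tau V/2$. If $\beta\neq0$, then
\[
|\beta|-\beta G=\frac2\pi\,|\beta|\arctan\frac{\alpha}{|\beta|}\le\alpha ,
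\]
and the bound $|\beta|-\beta G\le\alpha$ is trivial if $\beta=0$. The function $s\mapsto|s|-sG$ is $2$-Lipschitz because $|G|\le1$. Therefore
\[
|m|-mG\le\alpha+2|\beta-m|\le2\tau V .
\]
With \eqref{eq:trunc}, this gives $mF(\mb z)\ge|m|-2\tau V-3\rho^T|m|$. \qed

\section{Summing Up: Proofs of the Upper Bounds}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T$ from \eqref{eq:params}, $\mb P$ from \eqref{eq:P} and $\sdp\cdot$ from \eqref{eq:norm}. Then $L^2\le(6r)^{4T}=\Delta(r,\eps)$.

A large multiple of $\mb I$ is feasible in \eqref{eq:norm}. Every feasible $\mb Y$ is positive semidefinite with trace $LY_{00}$. So the minimum is attained, and it is zero only for $\mb X=0$. Homogeneity and the triangle inequality are clear, so $\sdp\cdot$ is a norm. Property (i) was shown in Section~\ref{sec:construction}.

For (ii), we may assume $\|\mb v\|_1=1/(4\sqrt r)$. Take $\mb p$ from Lemma~\ref{lem:means}(b), and apply Lemma~\ref{lem:sign} with $\tau=\eps/(32\sqrt r)$. Then
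\[
3\rho^T\le3e^{-2\tau T}\le\frac\eps2,\qquad 4\tau=\frac\eps2\|\mb v\|_1 .
\]
Multiply Lemma~\ref{lem:sign}(b) at $\mb y=\mb y_a$ by $\mu_a$, sum over $a$, and use Lemma~\ref{lem:means}(a). This yields
\begin{equation}\label{eq:certificate}
\tr\big((\mb Q_+-\mb Q_-)\mb P\mb v\big)=\sum_av_aF(\mb z_a)\ge(1-3\rho^T)\|\mb v\|_1-4\tau\ge(1-\eps)\|\mb v\|_1 .
\end{equation}

Let $\mb Q=\mb Q_++\mb Q_-$. Compare Fourier coefficients in Lemma~\ref{lem:sign}(a). The sum $\sum_{\gamma-\gamma'=\delta}Q_{\gamma'\gamma}$ equals $1-\rho^{2T}$ for $\delta=0$ and vanishes for every other $\delta\in\mathbb Z^N$. Hence $\tr(\mb Q\mb Y)=(1-\rho^{2T})Y_{00}$ for every Toeplitz $\mb Y$. If also $-\mb Y\preceq\mb P\mb v\preceq\mb Y$, then $\mb Q_\pm\succeq0$ gives
\[
\tr\big((\mb Q_+-\mb Q_-)\mb P\mb v\big)\le\tr(\mb Q_+\mb Y)+\tr(\mb Q_-\mb Y)\le Y_{00}.
\]
Together with \eqref{eq:certificate}, this proves (ii).
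\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regression}]
A minimizer exists, because the objective is coercive on $\mc E$ by (ii). Let $\mb v_\star\in\mc K$ be nearest to $\mb q$ in $\ell^1$. We use (ii), then the triangle inequality with the minimality of $\hat{\mb v}$, and then (i):
\[
(1-\eps)\|\hat{\mb v}-\mb v_\star\|_1\le\sdp{\mb P\hat{\mb v}-\mb P\mb v_\star}\le2\sdp{\mb P\mb q-\mb P\mb v_\star}\le2\|\mb q-\mb v_\star\|_1 .
\]
The claim follows from $\|\mb q-\hat{\mb v}\|_1\le\|\mb q-\mb v_\star\|_1+\|\mb v_\star-\hat{\mb v}\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Since $0<\eps<\frac{\eta-3}{\eta-1}$, the number $\eta'=1+\frac2{1-\eps}$ is smaller than $\eta$. Let $\mb q$ be $\eta$-separated with nearest index $i$, and suppose that $i$ is discarded in a comparison with $j$. Then the minimization in Corollary~\ref{cor:regression}, with $\mc E=\mc S_i+\mc S_j$ and $\mc K=\mc S_i\cup\mc S_j$, has a minimizer in $\mc S_j$. Thus
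\[
\done{\mb q}{\mc S_j}\le\eta'\done{\mb q}{\mc S_i}\le\frac{\eta'}{\eta}\,\done{\mb q}{\mc S_j},
\]
which is impossible because $\done{\mb q}{\mc S_j}>0$. So $i$ survives.

There are $n-k$ comparisons. Each uses at most $\Delta(2r,\eps)$ measurements, since $\dim(\mc S_i+\mc S_j)\le2r$. Each distance is computed by minimizing $Y_{00}$ in \eqref{eq:norm} jointly over $\mb Y$ and the $r$ coefficients of a point in the projected subspace, which is a semidefinite program. Stacking all the maps $\mb P_{ij}$ gives the fixed matrix.
\end{proof}

\section{Proof of Lemma~\ref{lem:rows}}\label{app:rows}

We begin with a standard consequence of the maximum principle.

\begin{lemma}\label{lem:twoconst}
Let $g$ be a real polynomial with $|g|\le1$ on $[-1,1]$ and $|g|\le B$ on the closed unit disc. If $g'(0)\ge\lambda>e$, then $\log B\ge\pi\lambda/(4e)$.
\end{lemma}

\begin{proof}
Cauchy's estimate gives $B\ge\lambda>1$. On the upper half-disc, $\theta(z)=\frac2\pi\arg\frac{1+z}{1-z}$ is bounded and harmonic, with boundary values $0$ on the diameter and $1$ on the arc. The function $\log|g|$ is subharmonic and bounded above, so $\log|g(z)|\le\theta(z)\log B$ there. For $|z|=s<1$,
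\[
\theta(z)=\frac2\pi\arctan\frac{2\operatorname{Im}z}{1-s^2}\le\frac4\pi\arctan s\le\frac{4s}\pi .
\]
By conjugation symmetry, $|g|\le B^{4s/\pi}$ on the whole circle $|z|=s$. Cauchy's estimate now gives $\lambda\le B^{4s/\pi}/s$. Take $s=e/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Assume $I\ne\emptyset$. Let $\mc R$ be the row space of the matrix. Let $a\in\mathbb F_2^b$ and $\mb x\in\{\pm1\}^r$ be uniform and independent, and put $\lambda=\kappa\sqrt{r/3}$. Since $23>3e^2$, we have $\lambda>e$.

By duality, the $\ell^1$ distance from $\mb v$ to the kernel equals $\max\{\ip{\mb f}{\mb v}:\mb f\in\mc R,\ \|\mb f\|_\infty\le1\}$. The vector $\chi_i(a)$ is uniform on $\{\pm1\}^r$. So, by \eqref{eq:khintchine}, for each $i\in I$ and each $\mb x$ there is $f_{i,\mb x}\in\mc R$ with
\begin{equation}\label{eq:corr}
\|f_{i,\mb x}\|_\infty\le1,\qquad \E_a\big[f_{i,\mb x}(a)\ip{\mb x}{\chi_i(a)}\big]\ge\lambda .
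\end{equation}
For $J\subset[r]$ write $\mb x^J=\prod_{l\in J}x_l$, and define $\chi_i^J$ in the same way. Put
\[
\hat f_{i,J}=\E_{\mb x}\big[\mb x^Jf_{i,\mb x}\big]\in\mc R,\qquad
c_{i,J}=\E_a\big[\hat f_{i,J}(a)\,\chi_i^J(a)\big].
\]
Let $\|\cdot\|$ be the $L_2$ norm for uniform $a$, and let $\Pi$ be the orthogonal projection onto $\mc R$. By Parseval's identity, $\sum_J\|\hat f_{i,J}\|^2=\E_{\mb x}\|f_{i,\mb x}\|^2\le1$ for each $i$.

The $W_i$ intersect trivially, so the functions $\chi_i^J$ with $i\in I$ and $J\ne\emptyset$ are distinct characters of $\mathbb F_2^b$. They are therefore orthonormal, and $\sum_{i,J\ne\emptyset}\|\Pi\chi_i^J\|^2\le\tr\Pi\le d$. By Cauchy--Schwarz,
\[
\sum_{i\in I}\sum_{J\ne\emptyset}|c_{i,J}|\le\sum_{i\in I}\sum_{J\ne\emptyset}\|\hat f_{i,J}\|\,\|\Pi\chi_i^J\|\le\sqrt{|I|\,d}.
\]
Fix $i\in I$ with $\sum_{J\ne\emptyset}|c_{i,J}|\le B:=\sqrt{d/|I|}$. Consider
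\[
g_0(z)=\sum_Jc_{i,J}\,z^{|J|}=\E_{\mb x,a}\Big[f_{i,\mb x}(a)\prod_{l=1}^r\big(1+z\,x_l\,\chi_i(a)_l\big)\Big].
\]
For $z\in[-1,1]$ the product is nonnegative with mean $1$, so $|g_0(z)|\le1$. The odd part $g(z)=(g_0(z)-g_0(-z))/2$ is also bounded by $1$ on $[-1,1]$. It does not involve $c_{i,\emptyset}$, so it is bounded by $B$ on the unit disc. By \eqref{eq:corr}, $g'(0)\ge\lambda$. Lemma~\ref{lem:twoconst} gives
\[
\frac d{|I|}=B^2\ge\exp\Big(\frac{\pi\kappa\sqrt r}{2\sqrt3\,e}\Big)\ge\exp\Big(\frac{\kappa\sqrt r}3\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All three parts use one observation. Run a deterministic procedure on a vector $\mb q_0$, and let the rows of $\mb P$ be the functionals it evaluates. By induction on the steps, it makes the same measurements and gives the same output on every input in $\mb q_0+\ker\mb P$.

\paragraph{Part (a).}
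Let $B=\lfloor(D-r)/(k+1)\rfloor\ge1$. Reserve one coordinate, with basis vector $\mb e_0$, then $r-1$ padding coordinates, and then $k+1$ disjoint blocks of $B$ coordinates each. Let $\mb s_i$ be the uniform probability vector on block $i$. For $i\le k+1$, let $\mc S_i$ be spanned by $3\mb e_0+\mb s_i$ and the padding coordinates. For $i>k+1$, let $\mc S_i$ be any $r$-dimensional subspace of $\mb e_0^\perp$.

Take $\mb q_0=3\mb e_0$, and suppose that $d+1\le(3-\eta)B/2$. Fix $i\le k+1$. The point $\mb P\mb s_i$ lies in the convex hull of the columns of $\mb P$ in block $i$. By Carath\'eodory's theorem, $\mb P\mb s_i=\mb P\mb s_i'$ for a probability vector $\mb s_i'$ supported on at most $d+1$ coordinates of that block. Then
\[
\|\mb s_i-\mb s_i'\|_1\ge2\Big(1-\frac{d+1}B\Big)\ge\eta-1 .
\]
Let $\mb q_i=\mb q_0+\mb s_i-\mb s_i'$. We have $\done{\mb q_i}{\mc S_i}\le\|\mb s_i'\|_1=1$. For $j\le k+1$ with $j\ne i$,
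\[
\done{\mb q_i}{\mc S_j}=\min_{t\in\R}\big(3|1-t|+|t|\big)+\|\mb s_i-\mb s_i'\|_1\ge\eta .
\]
For $j>k+1$ the distance is at least $3$. So $\mb q_i$ is $\eta$-separated with nearest index $i$, and it lies in $\mb q_0+\ker\mb P$. The output on $\mb q_0$ must then contain all of $1,\dots,k+1$, a contradiction.

\paragraph{Part (b).}
Use the database \eqref{eq:walsh}, padded with zeros, and consider only queries supported on its $2^b$ coordinates. For $i\ne j$ and uniform $a$, the vectors $\chi_i(a)$ and $\chi_j(a)$ are independent with mean zero. By Jensen's inequality, $\done{\mb v}{\mc S_j}=\|\mb v\|_1$ for all $\mb v\in\mc S_i$.

Take $\mb q_0=\mb 0$ and $\kappa=1/(\eta+1)$. Suppose that $\mb P$ does not $\kappa$-norm $\mc S_i$. Then $\|\mb v-\mb h\|_1<\kappa\|\mb v\|_1$ for some $\mb v\in\mc S_i$ and $\mb h\in\ker\mb P$. Hence
\[
\done{\mb h}{\mc S_i}<\kappa\|\mb v\|_1,\qquad
\done{\mb h}{\mc S_j}>(1-\kappa)\|\mb v\|_1=\eta\kappa\|\mb v\|_1\quad(j\ne i).
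\]
So $\mb h$ is $\eta$-separated with nearest index $i$, and $i$ belongs to the output on $\mb 0$. It follows that $\mb P$ $\kappa$-norms at least $n-k$ of the subspaces. Lemma~\ref{lem:rows} gives the bound.

\paragraph{Part (c).}
Take $\mc S=\mc S_1$ from part (b), and again $\mb q_0=\mb 0$. The output on $\mb 0$ must be $\mb 0$. So $\|\mb h\|_1\le\eta\|\mb h-\mb v\|_1$ for all $\mb h\in\ker\mb P$ and $\mb v\in\mc S$. By the triangle inequality, $\|\mb v\|_1\le(\eta+1)\|\mb v-\mb h\|_1$. Apply Lemma~\ref{lem:rows} with $I=\{1\}$ and $\kappa=1/(\eta+1)$. \qed

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

Index the coordinates by $\mb a\in\{\pm1\}^r$, and let $\mc S=\{\mb a\mapsto\ip{\mb x}{\mb a}:\mb x\in\R^r\}$. Let $\mc C$ be the set in the LP description of $\nu$. Since $\nu\le\|\cdot\|_1$, the set $\mc C$ is a polytope contained in $[-1,1]^{2^r}$. By the hypothesis on $\mc S$ and \eqref{eq:khintchine}, for each $\mb x\in\{\pm1\}^r$ there is $f_{\mb x}\in\mc C$ with
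\begin{equation}\label{eq:lpcorr}
\E_{\mb a}\big[f_{\mb x}(\mb a)\ip{\mb x}{\mb a}\big]\ge\kappa\sqrt{r/3}.
\end{equation}

\paragraph{A nonnegative factorization.}
Choose a preimage of $f_{\mb x}$ in the defining polyhedron. Let $A_1(\mb x),\dots,A_K(\mb x)\ge0$ be its slacks in the $K$ inequalities, and put $A_0(\mb x)=1$. For fixed $\mb a$ and $s\in\{\pm1\}$, the quantity $(1+sf(\mb a))/2$ is a nonnegative affine function on the polyhedron. By the affine Farkas lemma, there are numbers $B_{l,s}(\mb a)\ge0$ such that
\[
\frac{1+sf_{\mb x}(\mb a)}2=\sum_{l=0}^KA_l(\mb x)B_{l,s}(\mb a)\qquad\text{for all }\mb x .
\]
Summing over $s$ shows that, for each $(\mb x,\mb a)$, the numbers $A_l(\mb x)B_{l,s}(\mb a)$ form a probability distribution on the $2K+2$ labels $(l,s)$. Under it, $s$ has mean $f_{\mb x}(\mb a)$.

Let $\mb g,\mb g'$ be independent standard Gaussian vectors in $\R^r$. Put $\mb x=\sign\mb g$ and $\mb a=\sign\mb g'$, and draw a label $\Lambda=(l,s)$ from this distribution. Conditioned on a value of $\Lambda$ of positive probability, the joint density of $(\mb g,\mb g')$ is a product. So $\mb g$ and $\mb g'$ are conditionally independent. Let $\mb m,\mb m'$ be their conditional means and $\mb\Gamma,\mb\Gamma'$ their conditional covariances. These covariances are positive definite, because the conditional laws have densities.

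\paragraph{The label predicts the inner product.}
We have $\E[\mb g\mid\mb x]=\sqrt{2/\pi}\,\mb x$, and likewise for $\mb g'$. Hence \eqref{eq:lpcorr} gives
\begin{equation}\label{eq:predict}
\frac{2\kappa}\pi\sqrt{\frac r3}\le\E\big[f_{\mb x}(\mb a)\ip{\mb g}{\mb g'}\big]
=\E\big[s\ip{\mb g}{\mb g'}\big]=\E\big[s\ip{\mb m}{\mb m'}\big]\le\big(\E\ip{\mb m}{\mb m'}^2\big)^{1/2}.
\end{equation}

\paragraph{A label with few values cannot do so.}
By conditional independence, and because the trace of a product of two positive semidefinite matrices is nonnegative,
\[
r=\E\ip{\mb g}{\mb g'}^2=\E\tr\big((\mb\Gamma+\mb m\mb m^\top)(\mb\Gamma'+\mb m'\mb m'^\top)\big)
\ge\E\tr(\mb\Gamma\mb\Gamma')+\E\ip{\mb m}{\mb m'}^2 .
\]
The eigenvalues of $\mb\Gamma\mb\Gamma'$ are positive, and $u\ge1+\log u$ for $u>0$. Therefore
\[
\tr(\mb\Gamma\mb\Gamma')\ge r+\log\det\mb\Gamma+\log\det\mb\Gamma' .
\]
The Gaussian maximizes differential entropy $h$ for a given covariance, so $h(\mb g\mid\Lambda)\le h(\mb g)+\frac12\E\log\det\mb\Gamma$. The difference $h(\mb g)-h(\mb g\mid\Lambda)$ is the mutual information of $\mb g$ and $\Lambda$, which is at most $\log(2K+2)$. Thus $\E\log\det\mb\Gamma\ge-2\log(2K+2)$, and the same holds for $\mb\Gamma'$. Combining these inequalities,
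\[
\E\ip{\mb m}{\mb m'}^2\le4\log(2K+2).
\]
With \eqref{eq:predict}, we obtain $\log(2K+2)\ge\kappa^2r/(3\pi^2)\ge\kappa^2r/30$. \qed

\begin{thebibliography}{99}\small

\bibitem{BJ} R.~Basri and D.~Jacobs, \emph{Lambertian reflectance and linear subspaces}, IEEE Trans. Pattern Anal. Mach. Intell., 25 (2003).

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{BDPPG} A.~Bourrier, M.~E. Davies, T.~Peleg, P.~P\'erez, and R.~Gribonval, \emph{Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems}, IEEE Trans. Inform. Theory, 60 (2014); arXiv:1311.6239.

\bibitem{BKM} O.~Bousquet, D.~Kane, and S.~Moran, \emph{The optimal approximation factor in density estimation}, in COLT, 2019.

\bibitem{BdW} H.~Buhrman and R.~de~Wolf, \emph{Communication complexity lower bounds by polynomials}, in IEEE Conference on Computational Complexity, 2001.

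\bibitem{CGHL} Y.~de~Castro, F.~Gamboa, D.~Henrion, and J.-B. Lasserre, \emph{Exact solutions to super resolution on semi-algebraic domains in higher dimensions}, IEEE Trans. Inform. Theory, 63 (2017).

\bibitem{CR} A.~Chakrabarti and O.~Regev, \emph{An optimal lower bound on the communication complexity of gap-Hamming-distance}, SIAM J. Comput., 41 (2012).

\bibitem{CD} X.~Chen and M.~Derezi\'nski, \emph{Query complexity of least absolute deviation regression via robust uniform convergence}, in COLT, 2021.

\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore, \emph{Compressed sensing and best $k$-term approximation}, J. Amer. Math. Soc., 22 (2009).

\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Data assimilation and sampling in Banach spaces}, Calcolo, 54 (2017); arXiv:1602.06342.

\bibitem{DL} L.~Devroye and G.~Lugosi, \emph{Combinatorial Methods in Density Estimation}, Springer, 2001.

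\bibitem{FJS} T.~Figiel, W.~B. Johnson, and G.~Schechtman, \emph{Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I}, Studia Math., 89 (1988).

\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf, \emph{Exponential lower bounds for polytopes in combinatorial optimization}, J. ACM, 62 (2015).

\bibitem{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz, \emph{Communication complexity of estimating correlations}, in STOC, 2019.

\bibitem{HW} M.~Hardt and D.~P. Woodruff, \emph{How robust are linear sketches to adaptive inputs?}, in STOC, 2013.

\bibitem{Indyk} P.~Indyk, \emph{Stable distributions, pseudorandom generators, embeddings, and data stream computation}, J. ACM, 53 (2006).

\bibitem{KO} R.~Kothari and R.~O'Donnell, \emph{Mean estimation when you have the source code; or, quantum Monte Carlo methods}, in SODA, 2023; arXiv:2208.07544.

\bibitem{Lewis} D.~R. Lewis, \emph{Finite dimensional subspaces of $L_p$}, Studia Math., 63 (1978), pp.~207--212.

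\bibitem{LWY} Y.~Li, D.~P. Woodruff, and T.~Yasuda, \emph{Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing}, in COLT, 2021; arXiv:2104.12946.

\bibitem{MOW} A.~Munteanu, S.~Omlor, and D.~P. Woodruff, \emph{Almost linear constant-factor sketching for $\ell_1$ and logistic regression}, in ICLR, 2023; arXiv:2304.00051.

\bibitem{PPP} A.~Parulekar, A.~Parulekar, and E.~Price, \emph{L1 regression with Lewis weights subsampling}, in APPROX/RANDOM, 2021.

\bibitem{PR} A.~Pe{\l}czy\'nski and H.~P. Rosenthal, \emph{Localization techniques in $L^p$ spaces}, Studia Math., 52 (1975).

\bibitem{Razborov} A.~A. Razborov, \emph{Quantum communication complexity of symmetric predicates}, Izv. Math., 67 (2003).

\bibitem{Simon} B.~Simon, \emph{Orthogonal Polynomials on the Unit Circle}, American Mathematical Society, 2005.

\bibitem{SZW} J.~Sun, Y.~Zhang, and J.~Wright, \emph{Efficient point-to-subspace query in $\ell^1$ with application to robust object instance recognition}, SIAM J. Imaging Sci., 7 (2014); arXiv:1208.0432.

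\bibitem{Talagrand} M.~Talagrand, \emph{Embedding subspaces of $L_1$ into $\ell_1^N$}, Proc. Amer. Math. Soc., 108 (1990).

\bibitem{WZ} N.~White and T.~Zhang, \emph{Approximate nearest neighbor in ultra-high dimensional $\ell_\infty$}, arXiv:2609.09427, 2026.

\bibitem{WYGSM} J.~Wright, A.~Y. Yang, A.~Ganesh, S.~S. Sastry, and Y.~Ma, \emph{Robust face recognition via sparse representation}, IEEE Trans. Pattern Anal. Mach. Intell., 31 (2009).

\bibitem{Yannakakis} M.~Yannakakis, \emph{Expressing combinatorial optimization problems by linear programs}, J. Comput. System Sci., 43 (1991).

\bibitem{Yatracos} Y.~G. Yatracos, \emph{Rates of convergence of minimum distance estimators and Kolmogorov's entropy}, Ann. Statist., 13 (1985).

\end{thebibliography}
\end{document}
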